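# The price of nested models for hazard rate estimation on the half-line

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Plancade's least-squares hazard rate estimator on the whole half-line, under arbitrary censoring and for the squared loss weighted by the at-risk probability. We ask what is lost when the models must be nested. For piecewise polynomial models and hazard rates of smoothness $s$, the best nested collection has worst-case risk of exact order $(\ln\ln n/n)^{2s/(2s+1)}$, even if an oracle picks the model. For collections generated by $k$ nested sequences, $\ln\ln n$ is replaced by the $(k+1)$-fold iterated logarithm. In contrast, one fixed nested collection, spanned by integrated Brownian paths, gives the minimax rate $n^{-2s/(2s+1)}$, and a penalised procedure attains this rate adaptively.

**Keywords** Hazard · Censoring · Model selection · Nested models · Iterated logarithm

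## 1 Introduction

In a follow-up study, a lifetime $X_i$ is seen only if it ends before an independent censoring time $C_i$. The data are

$$T_i=\min(X_i,C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n .$$

The information they carry on the hazard rate $\lambda$ at time $x$ is proportional to the at-risk probability $w(x)=P[T_1\ge x]$. Plancade (2010) therefore measures errors in the norm $\|t\|_w^2=\int t^2w$. She estimates $\lambda$ by minimising

$$\gamma_n(t)=\frac1n\sum_{i=1}^n\Big(\int_0^{T_i}t^2(x)\,dx-2\delta_i t(T_i)\Big)\tag{1}$$

over a linear model, which is selected by penalisation. She works on a compact interval where $w$ is bounded below, and she treats nested collections of models and more irregular ones separately. In her setting, nested regular partitions already give the minimax rate.

The contrast and the norm both make sense on the half-line, where $w$ decreases to zero in an unknown way. Is a nested collection still enough there?

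Several works are close to this question. Reynaud-Bouret (2006) selects among random models built from the at-risk process, and Comte et al. (2011) use the contrast (1) with covariates. Brunel and Comte (2021) extend the risk bounds for (1) to bases without compact support, such as the Laguerre basis. Baraud and Birgé (2009) and Sart (2021) select among partitions for Hellinger-type losses. Minimax bounds on an interval are given by Huber and MacGibbon (2004) and, with sharp constants, by Efromovich (2016). To our knowledge, the cost of nestedness on the half-line has not been studied.

We determine this cost. Write $\ln_k$ for the $k$-fold iterated logarithm. For bounded hazard rates of smoothness $s$, with no tail condition, we obtain the following worst-case risks for the best estimator in a collection.

| Collection | Order of the risk |
|---|---|
| Regular dyadic partitions | $(\ln n/n)^{2s/(2s+1)}$ |
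| Best nested sequence of partitions | $(\ln\ln n/n)^{2s/(2s+1)}$ |
| Best family generated by $k$ nested sequences of partitions | $(\ln_{k+1}n/n)^{2s/(2s+1)}$ |
| Nested spans of integrated Brownian paths | at most $n^{-2s/(2s+1)}$ |

Brownian paths were proposed as regressors by Maillard and Munos (2010, 2012), whose bound for $D$ paths has order $(\ln n)/D+D(\ln n)/n$. Gaussian subspaces are also known to approximate an ellipsoid almost optimally in a Hilbert norm fixed in advance (Halko et al. 2011; Hinrichs et al. 2021). We use that idea and prove two further facts. A single draw of the paths is optimal for all monotone weights in a wide range of scales at once. Moreover, the variance of the estimator is spread over time as if the model had been designed for the weight.

Section 2 sets out the framework. Partition models are studied in Sect. 3, and Brownian models and the data-driven estimator in Sect. 4. Sections 5 to 7 contain the proofs, and Sect. 8 collects the deviation inequalities.

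## 2 Framework, assumptions and notations

### 2.1 Framework

The $X_i$ are i.i.d., positive and finite, with hazard rate $\lambda$ and cumulative hazard $\Lambda$. The $C_i$ are i.i.d., independent of the $X_i$, with an arbitrary law on $[0,\infty]$. An integer $r\ge1$ is fixed throughout. We make one assumption.

**A**: $\lambda\le M$ on $[0,\infty)$.

The function $we^{\Lambda}$ is non-increasing and at most 1. Hence

$$\int_a^\infty\lambda^2w\le M\,P[T_1>a],\qquad \int_0^\infty\lambda w^{1/(2r)}\le 2r,\qquad \int_0^a\frac{\lambda}{w}\le\frac1{w(a)},\qquad \Lambda(a)\le\ln\frac1{w(a)}.\tag{2}$$

In particular $\|\lambda\|_w^2\le M$.

### 2.2 Notations

We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\|t\|_v^2=\int t^2v$ for a weight $v$. Let $w_n(x)=n^{-1}\sum_i\mathbb 1_{\{T_i\ge x\}}$ and $\|\cdot\|_n=\|\cdot\|_{w_n}$. For bounded $t$ with bounded support, put

$$\xi_i(t)=\delta_it(T_i)-\int_0^{T_i}t\lambda,\qquad \nu_n(t)=\frac1n\sum_{i=1}^n\xi_i(t).$$

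These are counting process martingale integrals (Andersen et al. 1993), so $\mathbb E\xi_i(t)=0$ and $\mathbb E[\xi_i(t)\xi_i(t')]=\int tt'\lambda w$. Moreover $\gamma_n(t)=\|t\|_n^2-2\langle t,\lambda\rangle_n-2\nu_n(t)$.

Let $\mathcal W$ be the set of functions $f$ on $[0,\infty)$ such that $f^{(r-1)}$ is locally absolutely continuous and $\|f^{(r)}\|<\infty$. For $0<s\le r$ and $L>0$, let $\mathcal B(s,L,M)$ be the set of hazard rates satisfying **A** and

$$K(\lambda,h):=\inf_{f\in\mathcal W}\big\{\|\lambda-f\|+h^r\|f^{(r)}\|\big\}\le Lh^s,\qquad 0<h\le1 .$$

This is the usual description of Besov smoothness $B^s_{2,\infty}$ for $s<r$, and of Sobolev smoothness for $s=r$ (DeVore and Lorentz 1993). It does not require $\lambda$ to be square integrable.

Let $\mathcal P$ be the space of polynomials of degree less than $r$. Expansion in Legendre polynomials gives, for every interval $I$,

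$$\sup_Ip^2\le \frac{r^2}{|I|}\int_Ip^2,\qquad p\in\mathcal P.\tag{3}$$

We set $\alpha_n=(\ln n)^2/n$. The letter $c$ denotes positive constants that depend only on $r$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may also depend on $s,L,M,k$. Statements "for large $n$" are uniform in $\lambda$ and in the censoring law.

### 2.3 Collections of models

A *model* is a linear space $S$ of left-continuous functions on $(0,\infty)$, bounded on bounded sets, such that

$$S^a=\{t\mathbb 1_{(0,a)}:t\in S\}$$

has finite dimension for every $0\le a<\infty$. We denote by $\hat\lambda_{S,a}$ any minimiser of $\gamma_n$ over $S^a$. One exists, because $\|t\|_n=0$ forces every $\delta_it(T_i)$ to vanish. It satisfies

$$\langle\hat\lambda_{S,a}-\lambda,t\rangle_n=\nu_n(t),\qquad t\in S^a.\tag{4}$$

We measure the quality of a collection $\mathcal M$ by its oracle risk

$$\mathcal R_n(\mathcal M)=\sup\ \mathbb E\Big[\inf_{S\in\mathcal M,\ a\ge0}\|\hat\lambda_{S,a}-\lambda\|_w^2\Big],$$

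where the supremum is over $\lambda\in\mathcal B(s,L,M)$ and all censoring laws. The expectation is an outer one if necessary.

The infimum is inside the expectation. Thus $\mathcal R_n(\mathcal M)$ is a lower bound for the maximal risk of every data-driven choice of model and interval. Since $a=0$ is allowed, this includes rules that set the estimator to zero on some event.

## 3 Partition models

### 3.1 Nested sequences of partitions

A *knot set* is a set $\Xi\subset(0,\infty)$ with finitely many points in each bounded interval. It cuts the half-line into cells, open on the left and closed on the right. Let $S(\Xi)$ be the model of functions that coincide with an element of $\mathcal P$ on each cell. For $r=1$ these are histograms.

For $k\ge1$, let $\mathfrak C_k$ be the class of collections

$$\mathcal M=\big\{S(\Xi^1_{m_1}\cup\dots\cup\Xi^k_{m_k}):\ m_1,\dots,m_k\ge1\big\},$$

where $\Xi^p_1\subset\Xi^p_2\subset\cdots$ are knot sets for each $p=1,\dots,k$. So $\mathfrak C_1$ consists of the nested collections, and a member of $\mathfrak C_k$ has $k$ tuning indices. Let $\mathcal M_{\rm reg}=\{S(2^{-m}\mathbb N^*):m\ge0\}$.

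### 3.2 Result

**Theorem 1** *Let $0<s\le r$, $L,M>0$ and $k\ge1$. As $n\to\infty$,*

$$\mathcal R_n(\mathcal M_{\rm reg})\asymp\Big(\frac{\ln n}{n}\Big)^{\frac{2s}{2s+1}},\qquad \inf_{\mathcal M\in\mathfrak C_k}\mathcal R_n(\mathcal M)\asymp\Big(\frac{\ln_{k+1}n}{n}\Big)^{\frac{2s}{2s+1}} .$$

*The lower bounds already hold without censoring.*

**Comments**

1. The collection may depend on $n,s,L,M$. Neither the dimensions nor the number of models is restricted.
2. The loss is different from the known failure of linear methods when smoothness is measured in $L^p$ with $p<2$ (Donoho and Johnstone 1998). Here $p=2$, and regular partitions are optimal on a fixed compact interval where $w$ is bounded below.
3. The unfavourable hazard rates depend on $n$ and have one period with almost no events. A fine mesh is needed in this period and is too expensive in $k$ others. Each nested sequence can give priority to only one of these $k+1$ periods.

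## 4 Brownian models

### 4.1 A universal nested collection

Let $W_1,W_2,\dots$ be independent standard Brownian motions, and put

$$\phi_j(x)=\int_0^x\frac{(x-z)^{r-1}}{(r-1)!}\,dW_j(z),\qquad B_D=\mathcal P+\operatorname{span}(\phi_1,\dots,\phi_D).$$

Let $q=\lceil D^{1/3}\rceil$. Consider a non-increasing weight $v:[0,\infty)\to[0,1]$ that is positive exactly on an interval $[0,a)$. We call it *$D$-admissible* if

$$a\le2^q\qquad\text{and}\qquad\ell(v):=\int_0^av^{1/(2r)}\ge2^{-q}.$$

**Theorem 2** *Almost surely, there is $D_0$ such that the following holds for all $D\ge D_0$ and all $D$-admissible $v$, with $h=\ell(v)/D$.*

*(i) For every $f\in\mathcal W$, $\ \inf_{t\in B_D}\|f-t\|_v\le c\,h^r\|f^{(r)}\|$.*

*(ii) For every $t\in B_D$ and $0<x<a$,*

$$t^2(x)v(x)\le c\Big(\frac{v(x)^{1/(2r)}}h+\frac1x\Big)\|t\|_v^2\qquad\text{and}\qquad t^2(x)\le\frac{c\,\|t\|_v^2}{h\,v(a-)} .$$

*(iii) For every subspace $S$ of $L^2(v)$ of dimension at most $D+r$, some $f\in\mathcal W$ with $\|f^{(r)}\|=1$ satisfies $\inf_{t\in S}\|f-t\|_v\ge h^r/c$.*

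By (i) and (iii), a space chosen with knowledge of $v$ can beat $B_D$ only by a constant factor. With $v=\mathbb 1_{[0,1)}$, part (ii) gives the sup-norm condition that Plancade imposes on nested collections.

Part (ii) says that, in the norm $\|\cdot\|_v$, the space $B_D$ behaves like a partition with local mesh $h\,v^{-1/(2r)}$. This is the form of the equivalent bandwidth of a smoothing spline (Silverman 1984). It agrees with the link between random features and ridge regression found by Jacot et al. (2020). Our proofs use neither result.

From now on we fix one realisation of the paths for which Theorem 2 holds. Then $\mathcal M_B=\{B_D:D\ge1\}$ is a deterministic nested collection that does not depend on $n$. Constants and thresholds for $n$ concerning $\mathcal M_B$, other than $c$, may depend on $D_0$.

### 4.2 Data-driven estimator

Let $\hat a$ be the $\lceil\ln^2n\rceil$-th largest of the $T_i$, and put

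$$\hat\ell=\int_0^{\hat a}w_n^{1/(2r)},\qquad \operatorname{pen}(D)=\kappa\,\frac{D}{n\hat\ell}.$$

Let $\hat D$ minimise $\gamma_n(\hat\lambda_{B_D,\hat a})+\operatorname{pen}(D)$ among the powers of two such that

$$(1+\hat\ell)\ln^4n\le D\le(1+\hat\ell)\,n.\tag{5}$$

We set $\tilde\lambda=\hat\lambda_{B_{\hat D},\hat a}$ if $\hat\ell\ge\alpha_n$, if (5) has a solution and if $\|\hat\lambda_{B_{\hat D},\hat a}\|\le n$. Otherwise $\tilde\lambda=0$. The penalty involves neither a bound on $\lambda$ nor a lower bound on $w$.

### 4.3 Result

**Theorem 3** *(i) For $0<s\le r$ and $L,M>0$, $\ \mathcal R_n(\mathcal M_B)\lesssim n^{-2s/(2s+1)}$.*

*(ii) There is $\kappa_0\ge1$, depending only on $r$, with the following property. Under **A**, for $\kappa\ge\kappa_0$, $n\ge2$ and every censoring law not concentrated at $0$,*

$$\mathbb E\|\tilde\lambda-\lambda\|_w^2\le c\kappa\inf_{f\in\mathcal W,\ 2/n\le h\le1}\Big\{\|\lambda-f\|_w^2+h^{2r}\|f^{(r)}\|^2+\frac1{nh}\Big\}+\frac{c'\ln^4n}{n\,\mathbb E\min(T_1,1)},$$

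*where $c'$ depends only on $(r,M,\kappa,D_0)$.*

**Comments**

1. On $\mathcal B(s,L,M)$, the choice $h=n^{-1/(2s+1)}$ gives the rate $n^{-2s/(2s+1)}$ for all $s\le r$ simultaneously. No estimator has a better rate, by the classical lower bound based on perturbing a constant hazard rate on $[0,1]$ (see Huber and MacGibbon 2004).
2. The factor $\mathbb E\min(T_1,1)$ is small only if almost all subjects leave the study almost at once. It is at least $e^{-M}$ without censoring. In that case $\tilde\lambda$, which ignores $s$, has a smaller order of maximal risk than the oracle of every collection in $\mathfrak C_k$, for each fixed $k$.
3. The basis is obtained by a probabilistic argument, and we have not tried to make $\kappa_0$ or the logarithmic thresholds suitable for practical use.

## 5 Proof of Theorem 1

Let $\Omega$ be the event that

$$w(x)/2\le w_n(x)\le2w(x)\quad\text{for all $x$ such that }\max(w(x),w_n(x))\ge\alpha_n .$$

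By Lemma 8.1, $P[\Omega^c]\le n^{-3}$ for large $n$.

For a model $S$ and $a$ with $w(a)>0$, let $(\psi_l)$ be a $\|\cdot\|_w$-orthonormal basis of $S^a$. Put

$$\Gamma(x)=\sum_l\psi_l^2(x)=\sup\{t^2(x):t\in S^a,\ \|t\|_w\le1\}$$

and

$$b(S,a)=\inf_{t\in S^a}\|t-\lambda\mathbb 1_{(0,a)}\|_w,\qquad V(S,a)=\int_0^a\Gamma\lambda w,\qquad \chi(S,a)=\sup_{t\in S^a,\ \|t\|_w\le1}\nu_n(t).$$

Then $\chi^2=\sum_l\nu_n(\psi_l)^2$, $\ \mathbb E\chi^2=V/n$ and $V\le M\dim S^a$. The proof rests on two propositions.

**Proposition 5.1** *Let $a_n=\sup\{x\ge0:w(x)\ge\alpha_n\}$. For large $n$ and every model $S$,*

$$\mathbb E\min\big\{\|\hat\lambda_{S,a_n}-\lambda\|_w^2,\|\lambda\|_w^2\big\}\le4b^2(S,a_n)+\frac{4V(S,a_n)}n+2M\alpha_n .$$

For the lower bounds, take lengths $y_0,\dots,y_k\ge1$ and integers $N_0,\dots,N_k$, all depending on $n$. Put

$$x_0=0,\qquad I_j=(x_j,x_j+y_j],\qquad x_{j+1}=x_j+y_j+1 .$$

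Cut $I_j$ into $N_j$ half-open *blocks* of length $h_j=y_j/N_j$.

Fix two $C^\infty$ functions $g$ and $\zeta$ with values in $[0,1]$. The function $g$ is non-zero and has compact support in $(0,1)$. The function $\zeta$ vanishes near 0 and equals 1 on $[1,\infty)$. Define

$$\lambda_j(x)=\mu\,\zeta\big(\operatorname{dist}(x,I_j)\big)+\mu\,h_j^sy_j^{-1/2}\sum_{l=0}^{N_j-1}g\Big(\frac{x-x_j}{h_j}-l\Big),\qquad w_*=e^{-\mu x_{k+1}} .$$

**Proposition 5.2** *There is $\mu>0$, depending only on $(r,L,M)$, with the following property. Suppose that, for some $\rho>0$,*

$$x_{k+1}=O(\ln n),\qquad\max_jh_j\le n^{-\rho},\qquad\max_jN_j=o(nw_*).\tag{6}$$

*Then $\lambda_j\in\mathcal B(s,L,M)$ for large $n$. If $\lambda=\lambda_j$ and there is no censoring, the loss $\mathcal L(\Xi,a)=\|\hat\lambda_{S(\Xi),a}-\lambda_j\|_w^2$ satisfies the following bounds.*

*(a) If $a<x_{k+1}$, then $\mathcal L(\Xi,a)\ge\mu w_*$.*

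*(b) If $a\ge x_{k+1}$ and $\Xi$ meets at most half of the blocks of $I_j$, then $\mathcal L(\Xi,a)\gtrsim e^{-\mu x_j}h_j^{2s}$.*

*(c) Let $i\ne j$, and let $\Xi'$ be a deterministic knot set meeting at least $N_i/(2k)$ blocks of $I_i$. With probability tending to one, uniformly in $\Xi'$, we have $\mathcal L(\Xi,a)\gtrsim N_i/n$ for all $\Xi\supset\Xi'$ and all $a\ge x_{k+1}$.*

### 5.1 Proof of the lower bounds

Let $\beta=1+\mu/(2s)$ and choose

$$y_0=\frac{\ln_{k+1}n}{4\beta},\qquad y_j=y_0\,e^{\mu x_j/(2s)},\qquad N_j=N=\big\lceil y_0^{2s/(2s+1)}n^{1/(2s+1)}\big\rceil .$$

For large $n$ we have $2\beta x_1\le\ln_{k+1}n$ and, for $1\le j\le k$,

$$x_{j+1}\le3x_je^{\mu x_j/(2s)}\le e^{\beta x_j}.$$

So $2\beta x_j\le\ln_{k+2-j}n$ implies $x_{j+1}\le(\ln_{k+1-j}n)^{1/2}$, and hence $2\beta x_{j+1}\le\ln_{k+1-j}n$. By induction $x_{k+1}\le(\ln n)^{1/2}$. Therefore $w_*=n^{-o(1)}$ and (6) holds. For every $j$,

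$$e^{-\mu x_j}h_j^{2s}=\Big(\frac{y_0}N\Big)^{2s}\asymp\frac Nn\asymp\Big(\frac{\ln_{k+1}n}n\Big)^{\frac{2s}{2s+1}}.\tag{7}$$

Let $\mathcal M\in\mathfrak C_k$. Let $\sigma_p(i)$ be the first $m$ for which $\Xi^p_m$ meets at least $N/(2k)$ blocks of $I_i$, with $\sigma_p(i)=\infty$ if there is none. Each of the $k$ functions $\sigma_p$ has at most one strict minimiser in $\{0,\dots,k\}$. Hence some index $j$ is the strict minimiser of none of them. For each $p$ there is then $i_p\ne j$ with $\sigma_p(i_p)\le\sigma_p(j)$.

Take $\lambda=\lambda_j$ without censoring. Apply (c) to the sets $\Xi^p_{\sigma_p(i_p)}$ for which $\sigma_p(i_p)$ is finite. There are at most $k$ of them, so all the conclusions hold on one event of probability tending to one.

On this event, consider any $\Xi=\bigcup_p\Xi^p_{m_p}$ and any $a$. If $a<x_{k+1}$, then (a) applies. Otherwise there are two cases.

- If $m_p<\sigma_p(j)$ for every $p$, then $\Xi$ meets at most $N/2$ blocks of $I_j$, and (b) applies.
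- If $m_p\ge\sigma_p(j)$ for some $p$, then $\Xi\supset\Xi^p_{\sigma_p(i_p)}$, and (c) applies.

In every case the loss is at least of the order (7). This proves the lower bound for $\mathfrak C_k$.

For $\mathcal M_{\rm reg}$, take $k=1$, $y_0=1$ and $y_1=\lfloor\epsilon\ln n\rfloor$, where $0<\mu\epsilon<2s/(2s+1)$. Let $N_0$ be a power of two of order $(n/\ln n)^{1/(2s+1)}$, and let $N_1=y_1N_0$. Then (6) holds. A dyadic grid meets the same proportion of the blocks in $I_0$ and in $I_1$. Under $\lambda_0$, one of (a), (b), (c) therefore applies, with $\Xi'$ the coarsest grid meeting at least half of the blocks. Finally $h_0^{2s}\asymp N_1/n\asymp(\ln n/n)^{2s/(2s+1)}$. $\square$

### 5.2 Proof of the upper bounds

We allow $k=0$, which will give the bound for $\mathcal M_{\rm reg}$. Put

$$h=\Big(\frac{\ln_{k+1}n}n\Big)^{\frac1{2s+1}},\qquad z_0=0,\qquad z_p=2r\ln_{k+2-p}n\quad(1\le p\le k+1).$$

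For $0\le p\le k$, let $\eta_p$ be the largest integer power of two not exceeding $he^{z_p/(2r)}$. For large $n$ we have $\eta_0\le\dots\le\eta_k\le1$. Since $e^{z_p/(2r)}=z_{p+1}/(2r)$ for $1\le p\le k$,

$$\frac{z_1}{\eta_0}\le\frac{4r\ln_{k+1}n}h,\qquad\frac{z_{p+1}}{\eta_p}\le\frac{4r}h\quad(1\le p\le k).\tag{8}$$

We use the nested sequences

$$\Xi^p_m=\eta_k\mathbb N^*\cup\big(\eta_{p-1}\mathbb N^*\cap(0,m]\big),\qquad p=1,\dots,k.$$

For $k=0$ we use the single grid $\eta_0\mathbb N^*$.

Given $w$, let $m_p$ be the least positive integer with $w(m_p)\le e^{-z_p}$, and let $S$ be the corresponding model. Put $m_0=0$ and $m_{k+1}=\infty$. Between $m_p$ and $m_{p+1}$, the cells have length $\eta_p$ and $w\,\eta_p^{2r}\le h^{2r}$.

*Bias.* Let $f\in\mathcal W$. On a cell $I$, the Taylor polynomial of $f$ at the left end has $L^2(I)$ error at most $|I|^r\|f^{(r)}\|_{L^2(I)}$. Summing over the cells gives $b(S,a_n)\le K(\lambda,h)\le Lh^s$.

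*Variance.* Each cell contributes at most $rM$ to $V(S,a_n)$. If $I\subset(0,a_n)$ and $\sup_Iw\le2\inf_Iw$, then (3) gives $\Gamma w\le2r^2/|I|$ on $I$. Since $w(a_n)\ge1/n$, at most $1+\log_2n$ other cells meet $(0,a_n)$.

By (2) and the minimality of $m_{p+1}$, we have $\Lambda(m_{p+1})\le z_{p+1}+M$ for $p<k$. Also $\Lambda(a_n)\le\ln n\le z_{k+1}$. With (8), this gives

$$V(S,a_n)\le2r^2\sum_{p=0}^k\frac{z_{p+1}+M}{\eta_p}+rM(1+\log_2n)\lesssim\frac{\ln_{k+1}n}h=nh^{2s}.$$

Proposition 5.1 now bounds the oracle risk by a multiple of $h^{2s}$. $\square$

### 5.3 Proof of Proposition 5.1

As $w$ is left-continuous, $w(a_n)\ge\alpha_n\ge P[T_1>a_n]$. Let $\lambda^*=\lambda\mathbb 1_{(0,a_n)}$. On $\Omega$, Eq. (4) and Pythagoras' theorem give

$$\|\hat\lambda_{S,a_n}-\lambda^*\|_n^2=\inf_{t\in S^{a_n}}\|t-\lambda^*\|_n^2+\sup_{t\in S^{a_n},\ \|t\|_n\le1}\nu_n(t)^2\le2b^2+2\chi^2 .$$

Hence $\|\hat\lambda_{S,a_n}-\lambda^*\|_w^2\le4b^2+4\chi^2$ on $\Omega$. By (2), the interval $[a_n,\infty)$ adds at most $M\alpha_n$ to the loss. The event $\Omega^c$ contributes at most $Mn^{-3}$. $\square$

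### 5.4 Proof of Proposition 5.2

The $r$-th derivative of the first term of $\lambda_j$ has norm at most $c\mu$. The second term has norm at most $\mu h_j^s$, and its $r$-th derivative has norm at most $c\mu h_j^{s-r}$. So, for $h\le1$,

$$K(\lambda_j,h)\le c\mu h^r+c\mu\min(h_j^s,h^rh_j^{s-r})\le2c\mu h^s .$$

Also $0\le\lambda_j\le\mu$. We take $\mu=\min(M,L/(2c))$, so that $\lambda_j\in\mathcal B(s,L,M)$. Without censoring, $w(x)\ge e^{-\mu x}$ for all $x$.

(a) On $[x_{k+1},\infty)$ the estimator vanishes and $\lambda_j=\mu$. The loss is therefore at least $\int_{x_{k+1}}^\infty\mu^2e^{-\mu x}dx=\mu w_*$.

(b) By (6), $\int_{I_j}\lambda_j\le\mu h_j^sy_j^{1/2}\le1$ for large $n$. So $w\ge e^{-\mu x_j-1}$ on $I_j$. The estimator is a polynomial on each block without a knot, and $g$ is at positive distance from $\mathcal P$ in $L^2(0,1)$. Thus

$$\mathcal L(\Xi,a)\gtrsim e^{-\mu x_j}\,N_jh_j\,\frac{h_j^{2s}}{y_j}=e^{-\mu x_j}h_j^{2s}.$$

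(c) List in increasing order the blocks of $I_i$ that meet $\Xi'$, and choose a knot of $\Xi'$ in every second one. These knots delimit $d\ge N_i/(4k)-1$ disjoint intervals $J\subset I_i$ of length at least $h_i$. On them $\lambda_j=\mu$. Put

$$p_J=\mu\|\mathbb 1_J\|_w^2\ge\mu|J|w_*,\qquad Z_m=\big(p_J^{-1/2}\xi_m(\mathbb 1_J)\big)_J\in\mathbb R^d,\quad m=1,\dots,n .$$

The $Z_m$ are i.i.d. and centred, with identity covariance. They satisfy

$$|Z_m|^2\le\sum_J\frac{\mathbb 1_{\{T_m\in J\}}+\mu^2|J|^2}{p_J}\le\frac1{w_*}\Big(\frac1{\mu h_i}+\mu y_i\Big)\lesssim\frac{N_i}{w_*}=o(n).$$

Hence $Q=n^{-1}|\sum_mZ_m|^2$ has mean $d$ and variance at most $2d+\mathbb E|Z_1|^4/n\le3d$. The event $\Omega\cap\{Q\ge d/2\}$ has probability at least $1-n^{-3}-12/d$, which tends to one because $N_i\ge n^\rho$.

On this event consider

$$t=\sum_J\frac{\nu_n(\mathbb 1_J)}{\|\mathbb 1_J\|_w^2}\,\mathbb 1_J,\qquad\text{for which}\qquad\nu_n(t)=\|t\|_w^2=\frac{\mu Q}n .$$

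This function lies in $S(\Xi)^a$ whenever $\Xi\supset\Xi'$ and $a\ge x_{k+1}$. On its support $w\ge w_*\ge\alpha_n$, so $w_n\le2w$ there. Then (4) and the Cauchy–Schwarz inequality give $\|t\|_w^2\le2\mathcal L(\Xi,a)^{1/2}\|t\|_w$. We conclude that $\mathcal L(\Xi,a)\ge\mu d/(8n)$. $\square$

## 6 Proof of Theorem 2

We attach dyadic partitions to each weight by the splitting rule of Birman and Solomyak (1967). Monotonicity leaves so few possible partitions that Gaussian estimates hold for all of them together.

Let $v$ be $D$-admissible, $u=v^{1/(2r)}$ and $\eta\ge2^{-2q}$. A dyadic subinterval $I=[y,y+|I|)$ of $[0,2^q)$ is *active* if $|I|u(y)>\eta$. The parent of an active interval is active. The maximal non-active intervals form a partition $\pi(v,\eta)$ of $[0,2^q)$.

A cell is *inner* if it has a parent and this parent is not the rightmost active interval of its length. This property depends only on the partition, since the active intervals are those that strictly contain a cell. Let $\Pi_D$ be the set of all partitions obtained as $v$ and $\eta$ vary.

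**Proposition 6.1** *We have $\operatorname{Card}\Pi_D\le2^{9q^2}$. The partition $\pi=\pi(v,\eta)$ satisfies*

$$\ell(v)/\eta\le\operatorname{Card}\pi\le2\ell(v)/\eta+3q+1,$$

*and all but at most $6q$ of its cells are inner. Moreover $u\le\eta/|I|$ on every cell $I$, and $u\ge\eta/(2|I|)$ on every inner cell $I$.*

Write $W=(W_1,\dots,W_D)$ and $\Phi=(\phi_1,\dots,\phi_D)$. For an interval $I$ with left end $y$, and $x\in I$, put

$$R_If(x)=\int_y^x\frac{(x-z)^{r-1}}{(r-1)!}f(z)\,dz,\qquad\Phi^I(x)=\int_y^x\frac{(x-z)^{r-1}}{(r-1)!}\,dW(z).$$

Integrals of piecewise polynomials against $dW$ are defined pathwise, by parts. On $I$, the coordinates of $\Phi-\Phi^I$ belong to $\mathcal P$. The operator $R_I$ on $L^2(I)$ has Hilbert–Schmidt norm at most $|I|^r$.

**Proposition 6.2** *Almost surely, the following holds for all large $D$.*

*(a) For every interval $I\subset[0,2^q]$, $\ \sup_I|\Phi^I|^2\le cD\max(|I|,2^{-2q})^{2r-1}$.*

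*(b) Let $\pi\in\Pi_D$ have at most $D/(4r)$ cells. Let $(e_l)$ be an orthonormal basis of the piecewise polynomials of degree less than $r$ on $\pi$. Then the matrix $G=(\int e_l\,dW_j)_{l,j}$ satisfies $GG^t\ge(D/16)\,\mathrm{Id}$, and*

$$\sum_{I\in\pi}|I|^{-2r}\int_I(\theta\cdot\Phi^I)^2\le9D|\theta|^2,\qquad\theta\in\mathbb R^D .$$

*(c) Let $\pi\in\Pi_D$ have at least $4D$ inner cells. Then for all $p\in\mathcal P$ and $\theta\in\mathbb R^D$,*

$$D|\theta|^2\le c\sum_{I\text{ inner}}|I|^{-2r}\int_I(p+\theta\cdot\Phi)^2 .$$

### 6.1 Proof of Theorem 2

For large $D$ we have $h/5\ge2^{-q}/(5D)\ge2^{-2q}$. By Proposition 6.1, the partition $\pi_1=\pi(v,16rh)$ has at most $D/(4r)$ cells, and $\pi_2=\pi(v,h/5)$ has at least $4D$ inner cells.

(i) By Proposition 6.2(b) applied to $\pi_1$, there is $\theta$ with

$$G\theta=\Big(\int e_lf^{(r)}\Big)_l,\qquad|\theta|\le\frac{4\|f^{(r)}\|}{\sqrt D}.$$

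Let $t=p+\theta\cdot\Phi$, where $p\in\mathcal P$ is the Taylor polynomial of $f$ at 0. Then

$$f(x)-t(x)=\int_0^x\frac{(x-z)^{r-1}}{(r-1)!}\big(f^{(r)}(z)\,dz-\theta\cdot dW(z)\big).$$

By the choice of $\theta$, every cell lying entirely to the left of $x$ contributes zero. So $f-t=R_If^{(r)}-\theta\cdot\Phi^I$ on each $I\in\pi_1$. As $v\le(16rh/|I|)^{2r}$ on $I$,

$$\|f-t\|_v\le(16rh)^r\big(\|f^{(r)}\|+3\sqrt D\,|\theta|\big)\le13(16rh)^r\|f^{(r)}\| .$$

(ii) Let $t=p+\theta\cdot\Phi$. On the inner cells of $\pi_2$,

$$v\ge\big(h/(10|I|)\big)^{2r}.\tag{9}$$

Proposition 6.2(c) therefore gives $D|\theta|^2\le ch^{-2r}\|t\|_v^2$.

Let $I\subset[0,a)$ be any interval of positive length. Applying (3) to the polynomial $t-\theta\cdot\Phi^I$, we get

$$\sup_I|t|\le r\Big(\frac1{|I|}\int_It^2\Big)^{1/2}+(r+1)|\theta|\sup_I|\Phi^I| .$$

With Proposition 6.2(a), this yields

$$\sup_It^2\le c\Big(\frac1{|I|\inf_Iv}+\frac{\max(|I|,h)^{2r-1}}{h^{2r}}\Big)\|t\|_v^2 .$$

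For the first bound of (ii), take $I=[x-l,x]$ with $l=\min(x,h/u(x))$. Then $\inf_Iv=v(x)$ and $\max(l,h)\le h/u(x)$. For the second, take an interval of length $h$ that contains $x$, which is possible since $h\le a/D$.

(iii) Place a rescaled copy of the function $g$ of Sect. 5 on each of $4D$ inner cells of $\pi_2$. By (9), every $f$ in their span satisfies $h^r\|f^{(r)}\|\le c\|f\|_v$. As $4D>D+r$, some non-zero $f$ in this span is orthogonal to $S$ in $L^2(v)$. Its distance to $S$ is $\|f\|_v$, and it remains to normalise $f$. $\square$

### 6.2 Proof of Proposition 6.1

Active intervals are longer than $2^{-2q}$, so they have at most $3q$ possible lengths. Since $u$ is non-increasing, those of a given length form an initial segment. The partition is thus determined by $3q$ integers, each taking at most $2^{3q}$ values. This bounds $\operatorname{Card}\Pi_D$.

An active interval of length $l$, other than the rightmost one, lies in $\{u>\eta/l\}$. This gives the lower bound for $u$ on inner cells. It also bounds the number of active intervals by

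$$3q+\int\sum_{l\text{ dyadic},\ l>\eta/u(x)}\frac1l\ dx\le3q+\frac{2\ell(v)}\eta .$$

The number of cells exceeds the number of active intervals by one. Each rightmost active interval has two children, so at most $6q$ cells are not inner.

Finally, cells are not active. So $u\le\eta/|I|$ on each cell $I$, and integration gives $\ell(v)\le\eta\operatorname{Card}\pi$. $\square$

### 6.3 Proof of Proposition 6.2

(a) Let $I$ be dyadic with left end $y$. Doob's inequality for the submartingale $\exp(|W(x)-W(y)|^2/(4|I|))$ gives

$$P\Big[\sup_I|W-W(y)|^2>6D|I|\Big]\le2^{D/2}e^{-3D/2}\le e^{-D}.$$

We apply this to the at most $2^{3q+1}$ dyadic intervals of length at least $2^{-2q}$. Any $I\subset[0,2^q]$ is covered by the closures of at most two of them, adjacent and of length at most $2\max(|I|,2^{-2q})$. It remains to note that $\Phi^I$ is the $(r-1)$-fold primitive of $W-W(y)$ from the left end $y$ of $I$.

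(b) Fix $\pi$. The matrix $G$ is standard Gaussian, with $D$ columns and at most $D/4$ rows. By Theorem 5(1), the first claim fails with probability at most $e^{-D/32}$.

The coordinates of $\sum_I|I|^{-r}\Phi^I\mathbb 1_I$ are i.i.d. Gaussian elements of $L^2$. Their covariance $\bigoplus_I|I|^{-2r}R_IR_I^*$ has norm at most 1 and trace at most $D$. By Theorem 5(2), the second claim fails with probability at most $e^{-D/2}$.

(c) Fix $\pi$ and its first $4D$ inner cells. Let $L_I$ be the Legendre polynomial of degree $r$, normalised in $L^2(I)$. It is orthogonal to $\mathcal P$, so

$$\int_I(p+\theta\cdot\Phi)^2\ge\Big(\theta\cdot\int_I\Phi^IL_I\Big)^2 .$$

The vectors $\int_I\Phi^IL_I=\int_IR_I^*L_I\,dW$ are independent. By scaling, each is $c_r|I|^r$ times a standard Gaussian vector, where $c_r>0$ because $R_I^*$ is injective. The resulting $4D\times D$ standard Gaussian matrix has smallest singular value at least $\sqrt D/2$, except with probability $e^{-D/8}$.

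Since $\operatorname{Card}\Pi_D=e^{o(D)}$, the total probability of failure is at most $e^{-D/32+o(D)}$. The Borel–Cantelli lemma completes the proof. $\square$

## 7 Proof of Theorem 3

Put $\ell_a=\int_0^aw^{1/(2r)}$. We call a pair $(a,D)$ *eligible* if $D$ is a power of two and

$$w(a)\ge\frac{\alpha_n}2,\qquad\ell_a\ge\frac{\alpha_n}2,\qquad\frac12(1+\ell_a)\ln^4n\le D\le2(1+\ell_a)n .$$

The next two propositions hold under **A** for $n\ge n_0(r,M,D_0)$.

**Proposition 7.1** *If $(a,D)$ is eligible, then for all $f\in\mathcal W$,*

$$b(B_D,a)\le\|\lambda-f\|_w+c\Big(\frac{\ell_a}D\Big)^r\|f^{(r)}\|,\qquad V(B_D,a)\le\frac{cD}{\ell_a},\qquad\sup\Gamma\le\frac{cD}{\ell_a\alpha_n}.$$

**Proposition 7.2** *There are a constant $c_1$, depending only on $r$, and an event $\Omega'$ of probability at least $1-n^{-3}$ on which*

$$\chi^2(B_D,T_i)\le\frac{c_1D}{n\,\ell_{T_i}}\qquad\text{whenever $(T_i,D)$ is eligible.}$$

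### 7.1 Proof of Theorem 3

(i) Let $a=a_n$ and $h=n^{-1/(2s+1)}$. If $\ell_a<\alpha_n$, the zero estimator has loss at most $(M^2+M)\alpha_n$, by (2).

Otherwise let $D$ be the least power of two not below $\max\{\ell_a/h,(1+\ell_a)\ln^4n\}$. For large $n$ the pair $(a,D)$ is eligible. Proposition 7.1 gives $b(B_D,a)\lesssim h^s$ and

$$V(B_D,a)\le\min\Big\{\frac{cD}{\ell_a},\,M(D+r)\Big\}\lesssim\frac D{1+\ell_a}\lesssim\frac1h .$$

The claim follows from Proposition 5.1.

(ii) The loss of $\tilde\lambda$ never exceeds $2n^2+2M$. Bounded values of $n$, and the complement of $\Omega\cap\Omega'$, are therefore covered by the remainder term. We work on $\Omega\cap\Omega'$ with $n$ large.

There, $w/2\le w_n\le2w$ on $[0,\hat a]$ and $w\le2\alpha_n$ on $(\hat a,\infty)$. Consequently

$$\frac{\hat\ell}2\le\ell_{\hat a}\le2\hat\ell,\qquad\int_{\hat a}^\infty\lambda^2w\le2M\alpha_n,\qquad\mathbb E\min(T_1,1)=\int_0^1w\le2\hat\ell+2\alpha_n.\tag{10}$$

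If $\hat\ell<\alpha_n$, then $\tilde\lambda=0$ has loss at most $2(M^2+M)\alpha_n$.

Assume now that $\hat\ell\ge\alpha_n$. Then $\mathbb E\min(T_1,1)\le4\hat\ell$, and $(\hat a,D)$ is eligible for every candidate $D$ in (5). Take $\kappa_0=\max(1,16c_1)$. Proposition 7.2 gives

$$\nu_n(t)^2\le\tfrac14\operatorname{pen}(D)\,\|t\|_n^2,\qquad t\in B_D^{\hat a}.\tag{11}$$

Write $\hat\lambda=\hat\lambda_{B_{\hat D},\hat a}$ and $\lambda^*=\lambda\mathbb 1_{(0,\hat a)}$. We follow the usual comparison of penalised contrasts. For a candidate $D$ and $t\in B_D^{\hat a}$,

$$\|\hat\lambda-\lambda^*\|_n^2\le\|t-\lambda^*\|_n^2+2\nu_n(\hat\lambda-t)+\operatorname{pen}(D)-\operatorname{pen}(\hat D).$$

The models are nested, so (11) applies to $\hat\lambda-t$ with $\max(D,\hat D)$ in place of $D$. It yields

$$2\nu_n(\hat\lambda-t)\le\tfrac14\|\hat\lambda-t\|_n^2+\operatorname{pen}(D)+\operatorname{pen}(\hat D).$$

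Since $\|\hat\lambda-t\|_n^2\le2\|\hat\lambda-\lambda^*\|_n^2+2\|t-\lambda^*\|_n^2$, we obtain

$$\|\hat\lambda-\lambda^*\|_n^2\le3\|t-\lambda^*\|_n^2+4\operatorname{pen}(D).\tag{12}$$

First take $t=0$ and the smallest candidate $D$. Then (12) gives $\|\hat\lambda\|_n^2\le c'\ln^2n$. Hence $\|\hat\lambda\|^2\le\|\hat\lambda\|_n^2/\alpha_n\le c'n\le n^2$, and so $\tilde\lambda=\hat\lambda$.

Next let $2/n\le h\le1$, and let $D$ be the least power of two not below $\max\{\hat\ell/h,(1+\hat\ell)\ln^4n\}$. It satisfies (5) and $\ell_{\hat a}/D\le2h$. Moreover

$$\operatorname{pen}(D)\le\frac{2\kappa}{nh}+\frac{10\kappa\ln^4n}{n\,\mathbb E\min(T_1,1)} .$$

In (12), choose $t$ attaining $b(B_D,\hat a)$. The comparison of $w$ and $w_n$, Proposition 7.1 and (10) give the stated bound. $\square$

### 7.2 Proof of Proposition 7.1

Let $v=w\mathbb 1_{[0,a)}$ and $h=\ell_a/D$. For large $n$, eligibility implies

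$$\frac1n\le\ell_a\le a\le\frac{\ell_a}{w(a)^{1/(2r)}}\le nD,\qquad\ln n\le(2D)^{1/4},\qquad\frac12\ln^4n\le\frac1h\le n^2 .$$

In particular $\ln(nD)=o(D^{1/3})$. So $v$ is $D$-admissible and $D\ge D_0$. Theorem 2 gives the bounds on $b$ and on $\sup\Gamma$.

The two inequalities of Theorem 2(ii) together give

$$\Gamma(x)w(x)\le\frac{c\,w(x)^{1/(2r)}}h+c\min\Big(\frac1x,n^3\Big).$$

We integrate against $\lambda$ over $(0,a)$, split the second integral at $x=1$, and use (2):

$$V(B_D,a)\le\frac{2rc}h+cM(1+3\ln n)+c\ln n .$$

For large $n$, the last two terms add up to at most $1/h$. $\square$

### 7.3 Proof of Proposition 7.2

Fix an eligible pair $(a,D)$. Let $h=\ell_a/D$ and $Z_m=(\xi_m(\psi_l))_l$, so that $n\chi(B_D,a)=|\sum_mZ_m|$. The $Z_m$ are i.i.d. and centred, with

$$\mathbb E|Z_m|^2=V(B_D,a)\le c/h,\qquad\sup_{|\theta|=1}\mathbb E(\theta\cdot Z_m)^2\le M .$$

By Bessel's inequality in $L^2(w)$, then (2) and Proposition 7.1,

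$$|Z_m|\le\sup\Gamma^{1/2}+\Big(\int_0^a\frac{\lambda^2}w\Big)^{1/2}\le\frac c{\sqrt{h\alpha_n}}=\frac c{\ln n}\sqrt{\frac nh}.\tag{13}$$

Here and below we use $M\ln n\le1/h$, which holds for large $n$.

Now fix $i$, condition on $(T_i,\delta_i)$ and take $a=T_i$. The other observations are still i.i.d. Theorem 4 with $y=5\ln n$ gives $|\sum_{m\ne i}Z_m|\le c\sqrt{n/h}$, except with conditional probability $n^{-5}$. The term $Z_i$ is bounded by (13), which is a deterministic bound. There are $n$ indices $i$ and, for each, at most $n$ eligible values of $D$. A union bound ends the proof. $\square$

## 8 Appendix

The first result is a standard ratio bound for the empirical distribution function (see Wellner 1978).

**Lemma 8.1** *For $n$ larger than a numerical constant, $P[\Omega^c]\le n^{-3}$.*

*Proof* By the quantile transformation we may write $w_n=U_n\circ w$, where $U_n$ is the empirical distribution function of $n$ uniform variables. By Chernoff's bound, $|U_n(p)-p|\le p/4$ at all points $p=l/n$ of $[\alpha_n/2,1]$, except with probability $2n\exp(-(\ln n)^2/96)$.

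Let $p_0$ be the smallest of these points, and take $n$ large. Monotonicity gives $p/2\le U_n(p)\le2p$ for all $p\in[p_0,1]$. For $p<p_0$, it gives $\max(p,U_n(p))\le5p_0/4<\alpha_n$. $\square$

The next statement follows from Talagrand's inequality in the form of Bousquet (2002).

**Theorem 4** *Let $Z_1,\dots,Z_m$ be i.i.d. centred vectors in a Euclidean space, with $|Z_1|\le A$ and $\sup_{|\theta|=1}\mathbb E(\theta\cdot Z_1)^2\le\sigma^2$. For $y>0$, with probability at least $1-e^{-y}$,*

$$\Big|\sum_{i=1}^mZ_i\Big|\le2\big(m\,\mathbb E|Z_1|^2\big)^{1/2}+\sigma\sqrt{2my}+\frac43Ay .$$

Part (1) below is Theorem II.13 of Davidson and Szarek (2001). Part (2) is the Chevet–Gordon inequality combined with Gaussian concentration (see Halko et al. 2011, Sect. 10), extended to a Hilbert space by finite-dimensional projections.

**Theorem 5** *For $y>0$, each of the following holds with probability at least $1-e^{-y^2/2}$.*

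*(1) A $p\times p'$ standard Gaussian matrix with $p\ge p'$ has smallest singular value at least $\sqrt p-\sqrt{p'}-y$.*

*(2) If $Y_1,\dots,Y_D$ are i.i.d. centred Gaussian elements of a separable Hilbert space, with covariance $\Sigma$, then*

$$\sup_{|\theta|=1}\Big\|\sum_j\theta_jY_j\Big\|\le(\operatorname{tr}\Sigma)^{1/2}+\|\Sigma\|_{\rm op}^{1/2}(\sqrt D+y).$$
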